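# Sharp Privacy Thresholds for Networks of Locally Dependent Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymized data traces can be matched to their owners statistically, and dependency between users makes the matching easier. We study populations that need not split into independent groups. The data are i.i.d. in time. Each data point is a function of boundedly many independent causes with bounded alphabets, and each cause is shared by boundedly many users. The association graph is otherwise arbitrary, and may be an expander.

For $n$ users and $m=\Theta(\log n)$ observations per user, we determine the adversary's uncertainty about the anonymizing permutation up to $o(n\log n)$. It is governed by the clusters of users whose shared information, or secret-key capacity, exceeds $(\log n)/m$. Allowing an arbitrarily small margin in this level, we prove two statements, each with $o(n)$ exceptions. Users who lie in bounded clusters, and whose neighbors do too, have perfect privacy. Users in clusters of size at least $\log n$ have no privacy against an adversary who knows the joint law, provided that the dependency on each edge is bounded below and the profiles are independent and suitably spread. For connected homogeneous networks satisfying these conditions, privacy passes from perfect to none at $m=(\log n)/\gamma^*$, where $\gamma^*$ is the secret-key capacity of the whole population.

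## I. Introduction

Location services, smart homes and similar applications collect a time series from each user. A common protection is to replace names by pseudonyms, but an adversary who knows the users' statistics can match the traces back to their owners [2]. The designer therefore needs to know how many data points $m$ can be released before the pseudonyms must change.

For $n$ independent users with $r$ possible data values, the answer is about $n^{2/(r-1)}$ [3], [4]. Takbiri, Houmansadr, Goeckel and Pishro-Nik [1] introduced dependency through an association graph. They reconstruct this graph from $(\log n)^3$ observations, and they identify an isolated group of fixed size $s$ from $n^{2/(s(r-1))+\alpha}$ observations. Their conference paper [5] notes that reconstruction alone identifies everyone when the graph has no symmetry. Related attacks appear in [6], [7].

These results give sufficient conditions for an attack. They do not say how long the users of a large connected network are safe, or which measure of dependency decides this. We answer both questions for bounded-degree networks generated by local common causes.

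The closest sharp results concern database alignment [8], [9]. Wang and Hu [10] study Gaussian planted matching, in which independent objects are each seen in several views. They show that almost exact recovery is governed by the *shared information* of one object, and the same quantity appears in [11]. Thus the relevance of shared information to matching is known for independent groups. Shared information itself comes from secret key agreement [14], [15], and the clusters that we use are those of Chan et al. [16]. Our contribution is to remove the independent groups, and to derive perfect privacy as well as identification.

Two other lines of work allow general structure. Covariance alignment [12] gives minimax rates, up to constants, for Gaussian vectors with permuted coordinates. Lee et al. [13] find recovery thresholds for sufficiently dense subgraphs planted in independent edge noise. In our problem the graph is sparse, and all the spurious matches are computed from the same $n$ traces, so they are dependent.

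Our main tool is a decoupling lemma, which shows that links the adversary cannot guess have almost no effect on the entropy of the next observation. Its proof combines three known ideas: reducing correlation by conditioning [17], [18], the Kaimanovich–Vershik entropy inequality [19], and the random restriction argument of Katz and Trevisan [20].

Section II gives the model. Section III computes the adversary's uncertainty, and Section IV derives the privacy of individual users. Section V covers obfuscation and more general laws, and Section VI concludes.

### A. Summary of the Results

For a partition $\mathcal P$ of the users, let $D(\mathcal P)$ be the sum of the entropies of its blocks at one time step, minus the joint entropy. In the model of Section II with $m=\Theta(\log n)$, the permutation $\Pi$ and the anonymized data $\mathbf Y$ satisfy

$$H(\Pi\mid\mathbf Y)=\max_{\mathcal P}\{|\mathcal P|\log n-mD(\mathcal P)\}+o(n\log n).$$

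This is Theorem 1. Theorems 2 and 3 show that small and large blocks of the optimal partition lead to perfect privacy and no privacy, under the conditions collected in Table I.

For example, take any $d$-regular, $d$-edge-connected graph. Let each edge independently give its endpoints $I_0$ nats of mutual information per time step, and give the users random private biases. Then the threshold is $m=2\log n/(dI_0)$. If the girth tends to infinity, the shared information of any bounded set of two or more users is at most $I_0$. The threshold is then $d/2$ times smaller than any such set would suggest.

## II. Framework

The set of users is $\mathcal V=\{1,\dots,n\}$, and $X_u(k)\in\{0,\dots,r-1\}$ is the data point of user $u$ at time $k$. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. The constants $r,q,\Delta\ge2$ are fixed. All error terms are uniform over models with the given constants.

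**Data Points Model:** The rows $X(1),\dots,X(m)$ of the $m\times n$ matrix $\mathbf X$ are i.i.d. with law $P$. Each row is generated from independent *causes* $\xi_e$, each taking at most $q$ values. Every cause is read by between $1$ and $\Delta$ users. Every user $u$ reads at most $\Delta$ causes, and $X_u$ is a function of them.

A cause may represent a meeting of friends, and a cause with one reader is private randomness. The laws of the causes and the functions are arbitrary. We write $P_B$ and $H(B)$ for the law and entropy of $X_B=(X_u)_{u\in B}$ in one row. The *profile* of $u$ is $\mathbf p_u=P_{\{u\}}$.

**Association Graph:** Two users are adjacent in $G$ if they read a common cause. The degrees are at most $\Delta^2$, and disjoint sets with no edge between them are independent. The following two assumptions are used only in Sections IV-B and IV-C.

- **(A1)** For every edge $uv$, the total variation distance between $P_{\{u,v\}}$ and $\mathbf p_u\otimes\mathbf p_v$ is at least a constant $\epsilon_0>0$.
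- **(A2)** The graph $G$ is fixed, and the profiles are drawn independently with $\mathbb P(\|\mathbf p_u-x\|_\infty\le t)\le C_0t$ for all $x$ and $t>0$. The rest of the model may depend on the profiles in any way.

Under (A1), $G$ is the association graph of [1], whose reconstruction argument also uses such a lower bound. Any bounded density of profiles satisfies (A2). Information quantities always refer to the realized model.

**Anonymization Model:** A uniform permutation $\Pi$, independent of the causes, assigns the pseudonyms. The adversary observes $\mathbf Y$, where $Y_{\Pi(u)}(k)=X_u(k)$.

**Adversary Model:** The adversary knows the model and has unlimited computing power. Theorem 3(b) also treats the weaker adversary of [1], who knows the graph and the profiles but not the joint law.

We use the privacy notions of [1], [3], [4].

**Definition 1.** User $u$ has *perfect privacy* at time $k$ if $I(X_u(k);\mathbf Y)\to0$. User $u$ has *no privacy* at time $k$ if some estimator recovers $X_u(k)$ with error probability tending to zero. "Almost all" means all but $o(n)$ users.

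**Definition 2.** For a partition $\mathcal P$ of $B\subseteq\mathcal V$, put

$$D(\mathcal P)=\sum_{C\in\mathcal P}H(C)-H(B),\qquad \mathrm{SI}(B)=\min_{|\mathcal P|\ge2}\frac{D(\mathcal P)}{|\mathcal P|-1},$$

with $\mathrm{SI}=\infty$ for singletons. For $\gamma>0$, a *$\gamma$-cluster* is a maximal set with $\mathrm{SI}>\gamma$. Finally, let

$$\Phi(\gamma)=\max_{\mathcal P\text{ of }\mathcal V}\{\gamma|\mathcal P|-D(\mathcal P)\}.$$

The shared information $\mathrm{SI}(B)$ is the largest rate at which the users of $B$ could extract a common secret key by public discussion [14], [15]. The next fact is from [16], and we include its short proof.

**Lemma 1.** The $\gamma$-clusters are connected in $G$ and form a partition $\mathcal P$ attaining $\Phi(\gamma)$. In particular, $D(\mathcal P)\le\gamma(|\mathcal P|-1)$.

*Proof.* Take a maximizer with the most blocks. A block with $\mathrm{SI}\le\gamma$ could be split without loss, so every block has $\mathrm{SI}>\gamma$. Suppose a set with $\mathrm{SI}>\gamma$ met $t\ge2$ blocks. By data processing, those blocks would have $D>\gamma(t-1)$, and merging them would increase the objective. Hence the blocks are the clusters. They are connected because a disconnected set has $\mathrm{SI}=0$. Comparison with the one-block partition gives the inequality. ∎

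We use three standard facts.

- **(F1)** A law $\mu$ on $d$ coordinates can be coupled to a product law $\nu$ at expected Hamming distance at most $\sqrt{d\,\mathrm{KL}(\mu\|\nu)/2}$ [21]. By Cauchy–Schwarz, the averaged bound holds with the means of $d$ and $\mathrm{KL}$ when these are random.
- **(F2)** If $\nu$ is a product law and each coordinate lies in at most $\Delta$ of the sets $S_i$, then $\sum_i\mathrm{KL}(\mu_{S_i}\|\nu_{S_i})\le\Delta\,\mathrm{KL}(\mu\|\nu)$ [22].
- **(F3)** If $\mathbb Ee^{Z_i}\le1$ for $i=1,\dots,t$, then $\mathbb E\max_iZ_i\le\log t$.

A partition is *connected* if its blocks are connected in $G$. There are only $e^{O(n)}$ families of disjoint connected sets, since each is specified by a set of vertices and a set of edges.

## III. Impact of Dependency on the Adversary's Uncertainty

For later use, we allow the pseudonyms $\Pi_K$ of a set $K\subseteq\mathcal V$ to be disclosed. Let $f_K(\mathcal P)$ count the blocks disjoint from $K$, and let $\mathrm{cut}(\mathcal P)$ count the causes read in more than one block. Define

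$$\Phi_K(\gamma)=\max_{\mathcal P}\{\gamma f_K(\mathcal P)-D(\mathcal P)\},\qquad \imath(\mathcal P)=\sum_{k=1}^m\log\frac{P(X(k))}{\prod_{B\in\mathcal P}P_B(X_B(k))}.$$

### A. Decoupling of Unknown Links

The first lemma concerns labels that are constant on the parts of a hidden partition. If a few samples do not help to guess which elements share a part, then the labels have almost full entropy.

**Lemma 2.** For every $\eta>0$ and integer $Q\ge2$ there are $J$ and $\theta>0$ with the following property. Let a finite-valued variable $\mathcal G$ determine a finite set $S$, and put $\bar N=\mathbb E|S|$. Let $M$ be a random partition of $S$ into parts of size at most $\Delta$. Let $C_M\subseteq\mathbb Z_Q^S$ be the group of vectors that are constant on each part. Given $(\mathcal G,M)$, let $z_1,z_2,\dots$ be i.i.d. and uniform on $C_M$.

For each $j$, draw a conditionally independent copy $M^*$ of $M$ given $(\mathcal G,z_1,\dots,z_j)$. Let $\kappa_j$ be the expected number of ordered pairs of distinct elements that share a part in both $M$ and $M^*$. If $\kappa_j\le\theta\bar N$ for $1\le j\le J$, then

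$$H(z_1\mid\mathcal G)\ge(1-\eta)\bar N\log Q.$$

*Proof.* In this proof logarithms have base $Q$. The numbers $h_j=H(z_{j+1}\mid\mathcal G,z_1,\dots,z_j)$ are nonincreasing and lie in $[0,\bar N]$. Choose $0\le j<J$ with $h_j-h_{j+1}\le\bar N/J$. All entropies and laws below are conditional on $(\mathcal G,z_1,\dots,z_j)$.

Put $y=z_{j+1}$. Given $y$, draw independent copies $(M_i,c_i)$, $1\le i\le t$, of $(M,z_{j+2})$. Then $I(y;c_i)\le\bar N/J$, and $y+c_i$ has the law of $y$. Let $s_i=c_1+\dots+c_i$.

Each of $(y+s_{i-1},c_i)$ and $(y+c_i,s_{i-1})$ determines $y+s_i$, and together they determine $(y,s_{i-1},c_i)$. Submodularity of entropy gives

$$H(y+s_i)+H(y,s_{i-1},c_i)\le H(y+s_{i-1})+H(c_i)+H(y)+H(s_{i-1}).$$

The $c_i$ are independent given $y$, so $I(y;s_{i-1})\le(i-1)\bar N/J$ and

$$H(y,s_{i-1},c_i)\ge H(y)+H(s_{i-1})+H(c_i)-i\bar N/J.$$

Therefore $H(y+s_i)\le H(y+s_{i-1})+i\bar N/J$. Given $y,M_1,\dots,M_t$, the sum $s_t$ is uniform on $\Gamma=C_{M_1}+\dots+C_{M_t}$. It follows that

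$$\mathbb E\log|\Gamma|\le H(y+s_t)\le h_0+t^2\bar N/J.\tag{1}$$

For $a\in S$, the $i$th *petal* of $a$ is its part in $M_i$ with $a$ removed. The expected number of elements whose petals are not pairwise disjoint is at most $t^2\kappa_{j+1}$.

Choose $S_0\subseteq S$ by keeping each element independently with probability $\delta$. If some petal of $a$ lies in $S_0$, then the unit vector at $a$ belongs to $\Gamma+\mathbb Z_Q^{S_0}$. When the petals are disjoint, the probability that none lies in $S_0$ is at most $(1-\delta^\Delta)^t$. Since $\log|\Gamma|\ge\log|\Gamma+\mathbb Z_Q^{S_0}|-|S_0|$, (1) gives

$$h_0\ge\bar N\left[1-\delta-(1-\delta^\Delta)^t-t^2\theta-t^2/J\right].$$

Choose $\delta$ small, then $t$ large, and finally $\theta$ and $1/J$ small. ∎

### B. An Upper Bound for Every Network

**Lemma 3.** For every fixed $\epsilon>0$, all $m\le n$ and all $K\subseteq\mathcal V$,

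$$H(\Pi\mid\mathbf Y,\Pi_K)\le\mathbb E\max_{\mathcal P}\{f_K(\mathcal P)\log n-\imath(\mathcal P)+\epsilon m\,\mathrm{cut}(\mathcal P)\}+O(n),$$

where the maximum is over connected partitions.

*Proof.* We first give the adversary the links that are cheap to disclose. We then show that cutting the remaining links between blocks barely increases the entropy of a row. The constants $\lambda,Q,\eta,J,\theta,L$ below are chosen in this order and depend only on $\epsilon,r,q,\Delta$.

**First step: Choosing the side information.** The *port* $(u,i)$ stands for the $i$th cause read by user $u$. A *linkage* $A$ is a partition of the ports into classes, each consisting of ports of a single cause. Join two users if they have ports in a common class, and let $\mathcal P_A$ be the partition into components. This partition is connected.

A cause is *loose* if it is read in more than one block of $\mathcal P_A$, and a class is loose if its cause is. The number $N=N(A)$ of loose classes satisfies $N\le\Delta\,\mathrm{cut}(\mathcal P_A)$. Let $\hat A$ be the image of $A$ under $(u,i)\mapsto(\Pi(u),i)$, with the loose classes marked.

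Write $\Omega=(\mathbf Y,\Pi_K)$. A *state* consists of a finite-valued variable $W$ and a random linkage $A$, jointly distributed with $\Pi$ and the causes, such that $(\Omega,W)$ determines $\hat A$. Its cost is

$$I(\Pi;W\mid\Omega)+L\,\mathbb EN(A).$$

The linkage with singleton classes, together with $W=\hat A$, has cost $O(n)$. Fix a state whose cost is within $1$ of the infimum. Put $\bar N=\mathbb EN(A)$ and $\Sigma=(\hat A,\Pi_K)$.

There are $e^{O(n)}$ linkages, so $H(A)=O(n)$. Given $A$, $\Sigma$ and one pseudonym in each block disjoint from $K$, the other pseudonyms can be specified by following classes, with at most $\Delta$ choices each. Thus $H(\Pi\mid\Sigma)\le\mathbb Ef_K(\mathcal P_A)\log n+O(n)$, and

$$\begin{aligned}H(\Pi\mid\Omega)&\le I(\Pi;W\mid\Omega)+H(\Pi\mid\mathbf Y,\Sigma)\\&\le\mathbb Ef_K(\mathcal P_A)\log n+H(\mathbf X)-H(\mathbf Y\mid\Sigma)+O(n).\end{aligned}\tag{2}$$

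Let $\xi(k)$ be the vector of causes at time $k$, and let $i_k=I(A;\xi(k)\mid\Pi,\xi(<k))$. Then $\sum_ki_k\le H(A)=O(n)$. We will prove, for each $k$,

$$H(Y(k)\mid\Sigma,Y(<k))\ge-\mathbb E\sum_{B\in\mathcal P_A}\log P_B(X_B(k))-\frac{\epsilon}{\Delta}\bar N-O(i_k+1).\tag{3}$$

Summing (3) over $k$ and substituting in (2) proves the lemma.

**Second step: A row with the blocks decoupled.** Fix $k$. Let $\mathcal F=(\Pi,A,\xi(<k))$, which determines $(\Sigma,Y(<k))$. The mean divergence of $\xi(k)$ given $\mathcal F$ from its original product law is $i_k$. Let $\rho$ list the values of the non-loose causes at time $k$.

Given $(\mathcal F,\rho)$, draw for each block an independent copy of the loose causes that it reads, from their conditional law. Let the users of the block compute their data from this copy and from $\rho$. Call the resulting row $\tilde X$, and its anonymized version $\tilde Y$.

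Given $\mathcal F$, each $\tilde X_B$ has the law of $X_B(k)$. By the chain rule and (F2), the variable $\rho$ together with the copies has mean divergence at most $\Delta i_k$ from the corresponding product of cause laws. That product generates $\prod_BP_B$, because each non-loose cause is read in only one block. By data processing,

$$H(\tilde Y\mid\Sigma,Y(<k))\ge H(\tilde X\mid\mathcal F)\ge-\mathbb E\sum_{B\in\mathcal P_A}\log P_B(X_B(k))-\Delta i_k.\tag{4}$$

Call a pseudonym *active* if it has a port in a loose class. The active set is determined by $\Sigma$ and has size at most $\Delta N$. The rows $Y(k)$ and $\tilde Y$ agree outside it. If $\bar N\le1$, then (3) follows from (4). Assume from now on that $\bar N>1$.

**Third step: Applying Lemma 2.** Let $S$ be the set of loose classes of $\hat A$. Partition $S$ in two ways: $M$ groups the classes by cause, and $M'$ groups them by cause and block. For each cause $e$, fix a map $F_e$ on $\mathbb Z_Q$ that sends the uniform law to within total variation $q/Q$ of the law of $\xi_e$.

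For $w\in\mathbb Z_Q^S$, let $T(w)$ be the anonymized row obtained as follows. The non-loose causes take the values $\rho$, and every port in a class $a\in S$ with cause $e$ reads $F_e(w_a)$. The function $T$ is determined by $(\mathcal F,\rho)$. Changing one coordinate of $w$ changes at most $\Delta$ entries of $T(w)$.

The inactive entries of $T$ are those of $Y(k)$. Each active entry is a function of at most $\Delta$ known coordinates. Hence $T$ has at most $r^{\Delta NQ^\Delta}$ possible values given $(\Omega,W)$.

Put $\mathcal G=(\Sigma,Y(<k),T)$. To verify the hypothesis of Lemma 2 for $M$, fix $j\le J$ and build a new state by adding the following to $W$:

1. the function $T$ and fresh uniform samples $z_1,\dots,z_j$ from $C_M$;
2. a copy $M^*$, drawn with fresh randomness from the law of $M$ given $(\mathcal G,z_1,\dots,z_j)$;
3. for each pair sharing a part of $M^*$, one bit telling whether it shares a part of $M$;
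4. after the confirmed pairs of classes are merged, one bit for each class of $S$ telling whether its cause is still loose.

Item 2 adds no information about $\Pi$. The other items have conditional entropy at most $C_1\bar N$, where $C_1$ depends only on $r,\Delta,Q,J$.

A part of size $b$ in the common refinement of $M$ and $M^*$ contains $b(b-1)\le\Delta(b-1)$ ordered pairs, and merging it removes $b-1$ classes. No cause becomes loose. So $\mathbb EN$ falls by at least $\kappa_j/\Delta$, and the choice of our state gives

$$L\kappa_j/\Delta\le C_1\bar N+1\le(C_1+1)\bar N.$$

With $L=\Delta(C_1+1)/\theta$ we obtain $\kappa_j\le\theta\bar N$. The same argument applies to $M'$.

Let $z$ and $z'$ be fresh uniform samples from $C_M$ and $C_{M'}$. By Lemma 2, each has mean divergence at most $\eta\bar N\log Q$ from the uniform law on $\mathbb Z_Q^S$, given $\mathcal G$. By (F1), the rows $T(z)$ and $T(z')$ can be coupled given $\mathcal G$ at expected distance at most $\Delta\bar N\sqrt{2\eta\log Q}$.

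**Fourth step: Comparing the entropies.** Given $(\mathcal F,\rho)$, the loose causes and their blockwise copies are two vectors of at most $N$ coordinates. Each has mean divergence at most $\Delta i_k$ from its product law. By (F1) and the choice of $F_e$, we can couple $Y(k)$ with $T(z)$, and $\tilde Y$ with $T(z')$, each at expected distance at most

$$\Delta\left(\sqrt{\Delta\bar Ni_k/2}+q\bar N/Q\right).$$

Let $\mathcal H$ consist of $\Sigma$, $Y(<k)$ and the inactive entries of $Y(k)$. It is a function of $\mathcal G$, and also of $(\mathcal F,\rho)$. Averaging and composing the three couplings therefore couples $Y(k)$ with $\tilde Y$, given $\mathcal H$, at expected distance

$$d\le\Delta\left(\bar N\sqrt{2\eta\log Q}+2q\bar N/Q+\sqrt{2\Delta\bar Ni_k}\right).$$

Their difference modulo $r$ is supported on the active set. Compare its law with the law proportional to $e^{-\lambda\cdot\text{Hamming weight}}$ on that set. Gibbs' inequality bounds the conditional entropy of the difference, and gives

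$$H(\tilde Y\mid\mathcal H)-H(Y(k)\mid\mathcal H)\le\lambda d+\Delta re^{-\lambda}\bar N.$$

Choose $\lambda$ large, then $Q$ large, then $\eta$ small, and apply the arithmetic–geometric mean inequality to the last square root. The right side becomes at most $(\epsilon/\Delta)\bar N+O(i_k)$. Since the inactive entries agree, the left side equals the same difference conditioned only on $(\Sigma,Y(<k))$. Together with (4), this proves (3). ∎

### C. The Entropy Formula

The partition in Lemma 3 depends on the data. The next lemma replaces $\imath$ by entropies, uniformly over partitions. Its $O(n)$ error term will be needed for identification.

**Lemma 4.** Let $m=\Theta(\log n)$, fix $\epsilon>0$, and let $\epsilon<\beta=O(1)$. With the maximum over connected partitions,

$$\mathbb E\max_{\mathcal P}\{m(\beta-\epsilon)f_K(\mathcal P)-\imath(\mathcal P)-\epsilon m\,\mathrm{cut}(\mathcal P)\}\le m\Phi_K(\beta)+O(n).$$

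*Proof.* Write $R(B)=\sum_{u\in B}R_u$ for a vector $R$. We use two results on submodular functions [23, Chs. 44 and 48], which are also familiar from secret key agreement.

- For submodular $h$ there is a vector $R^0$ with $R^0(B)\le h(B)$ for all nonempty $B$, and with $R^0(\mathcal V)=\min_{\mathcal P}\sum_{B\in\mathcal P}h(B)$.
- If $R^0(B)\le H(B)$ for all $B$, then $R^0\le R$ for a vector of the form $R_u=\mathbb E_\prec H(X_u\mid X_{\prec u})$, where $\prec$ is a random ordering of the users.

Apply them to the submodular function $h(B)=H(B)-\beta\mathbf 1\{B\cap K=\emptyset\}$. Then $R-R^0$ is nonnegative and has total mass $\Phi_K(\beta)$. Define

$$g_B(x)=\mathbb E_\prec\sum_{u\in B}\log P(x_u\mid x_{\prec u})-\log P_B(x_B),\qquad\hat g_B=\sum_kg_B(X(k)).$$

For every partition, $\imath(\mathcal P)=\sum_{B\in\mathcal P}\hat g_B$. For nonempty $B$ disjoint from $K$,

$$\mathbb Eg_B=H(B)-R(B)\ge\beta-(R-R^0)(B).\tag{5}$$

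Let $\mathcal B$ be any family of disjoint sets. By Jensen's inequality,

$$\mathbb Ee^{-\sum_{B\in\mathcal B}g_B}\le\mathbb E_\prec\sum_x\prod_{B\in\mathcal B}P_B(x_B)\prod_{u\notin\bigcup\mathcal B}P(x_u\mid x_{\prec u})\le1.\tag{6}$$

For the last inequality, sum first over the coordinates outside $\bigcup\mathcal B$, in reverse order. By (F3), the maximum $Z$ of $-\sum_{B\in\mathcal B}\hat g_B$ over families of disjoint connected sets has $\mathbb EZ=O(n)$.

Put $\Lambda=\lceil\Delta\beta/\epsilon\rceil$. Call a connected set $B$ *simple* if $|B|\le c_1\log n$ and it shares at most $\Lambda$ causes with its complement. Then $X_B$ and $X_{B^c}$ are independent given these causes, which take at most $q^\Lambda$ values. Data processing for the $\chi^2$ divergence gives $\mathbb Ee^{g_B+g_{B^c}}\le q^\Lambda$. By (6) and Cauchy–Schwarz,

$$\mathbb Ee^{g_B/2}\le q^{\Lambda/2},\qquad\mathbb Ee^{-g_B}\le1.$$

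Call a simple set *bad* if $\hat g_B<m(\mathbb Eg_B-\epsilon)$. By Bernstein's inequality this has probability at most $e^{-c_2m}$, where $c_2>0$ does not depend on $c_1$. There are at most $n\Delta^{4j}$ connected sets of size $j$. For small $c_1$, the number $Z'$ of bad sets therefore has $\mathbb EZ'=O(n/\log n)$.

A connected partition has at most $n/(c_1\log n)+\Delta\,\mathrm{cut}(\mathcal P)/\Lambda$ blocks that are not simple. Use (5) for the simple blocks that are disjoint from $K$ and not bad, and use $Z$ for all the other blocks. This gives

$$\imath(\mathcal P)\ge m(\beta-\epsilon)\left[f_K(\mathcal P)-\frac{\Delta\,\mathrm{cut}(\mathcal P)}{\Lambda}-\frac{n}{c_1\log n}-Z'\right]-m\Phi_K(\beta)-Z.$$

Rearranging and taking expectations proves the lemma. ∎

**Theorem 1.** For the model of Section II, if

- $m=\Theta(\log n)$ and $\gamma_n=(\log n)/m$,

then

$$H(\Pi\mid\mathbf Y)=m\Phi(\gamma_n)+o(n\log n).$$

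Moreover, for every $K\subseteq\mathcal V$,

$$H(\Pi\mid\mathbf Y,\Pi_K)\le m\Phi_K(\gamma_n)+o(n\log n).\tag{7}$$

**Discussion 1:** Placing $|\mathcal P|$ assembled blocks takes about $|\mathcal P|\log n$ nats. The dependency between blocks supplies $D(\mathcal P)$ nats per observation. The theorem says that the partition with the largest shortfall accounts for the whole uncertainty, to leading order.

*Proof.* Apply Lemmas 3 and 4 with $\beta=\gamma_n+\epsilon$. We have $\mathrm{cut}(\mathcal P)\le\Delta n$ and $\Phi_K(\gamma_n+\epsilon)\le\Phi_K(\gamma_n)+\epsilon n$. Since $\epsilon$ is arbitrary, (7) follows.

For the lower bound, fix any partition $\mathcal P$ and constants $s$ and $\epsilon$. For each block of size at most $s$, order its users and choose $P'_B$ from a fixed finite set of laws so that $\mathrm{KL}(P_B\|P'_B)\le\epsilon$. For the larger blocks put $P'_B=P_B$.

Let $\Gamma$ be the group that permutes small blocks having the same size and the same $P'_B$, preserving their internal order. There are boundedly many types of small blocks, so

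$$\log|\Gamma|\ge(|\mathcal P|-n/s)\log n-O(n).$$

The law $P'=\prod_BP'_B$ is $\Gamma$-invariant, so its anonymized version depends only on the coset $\Pi\Gamma$. Using it as a reference law gives

$$I(\Pi;\mathbf Y\mid\Pi\Gamma)\le m\,\mathrm{KL}(P\|P')\le mD(\mathcal P)+\epsilon mn.$$

Hence $H(\Pi\mid\mathbf Y)\ge\log|\Gamma|-mD(\mathcal P)-\epsilon mn$. Take $\mathcal P$ optimal, $s$ large and $\epsilon$ small. ∎

## IV. Impact of Dependency on the Privacy of Individual Users

### A. Perfect Privacy Near Small Clusters

**Theorem 2.** Fix $\gamma>0$, $\alpha\in(0,1)$ and $s\ge1$. In the model of Section II, let $U$ be the set of users $u$ such that $u$ and all its neighbors lie in $\gamma$-clusters of size at most $s$. If

- $m\le(1-\alpha)(\log n)/\gamma$,

then $\sum_{u\in U}I(X_u(k);\mathbf Y)=o(n)$ for every $k\le m$. Hence almost all users of $U$ have perfect privacy.

*Proof.* Extra rows can only increase the information, so assume $m=\lfloor(1-\alpha)(\log n)/\gamma\rfloor$. Then $\gamma_n\ge\gamma+\alpha\gamma$. Split $U$ into boundedly many sets whose members are at pairwise distance at least three. It suffices to treat one such set $U'$.

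**First step: Adding virtual users.** For each $u\in U'$, add a virtual user $u^*$. At each time it independently reports $X_u(k)$ with probability $\lambda=\min\{1,\alpha\gamma/(s\log r)\}$, and otherwise reports an erasure. Let $K$ be the set of virtual users, and let $\mathbf X_K$ be their data.

The enlarged population follows our model with larger constants and has at most $2n$ users. Write $\Phi_K^+$ for its function $\Phi_K$. By (7),

$$H(\Pi\mid\mathbf Y,\mathbf X_K)\le m\Phi^+_K(\gamma_n)+o(nm).\tag{8}$$

**Second step: Bounding $\Phi_K^+$.** Merging all blocks that meet $K$ cannot decrease the objective. So consider a partition consisting of $K\cup B_0$ and a partition $\mathcal Q$ of $\mathcal V\setminus B_0$. Its value is

$$\gamma_n|\mathcal Q|-D(\{B_0\}\cup\mathcal Q)+I(X_K;X_{B_0})-I(X_K;X_{\mathcal V}).\tag{9}$$

Let $b$ count the users of $U'$ whose closed neighborhoods meet $B_0$. The virtual users of the other members of $U'$ are jointly independent of $X_{B_0}$ and of these $b$ virtual users. Hence

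$$I(X_K;X_{B_0})\le\lambda b\log r\le\alpha\gamma b/s.$$

Let $\mathcal C$ be the partition of $B_0$ into its own $\gamma$-clusters, empty if $B_0$ is empty. Each lies within a $\gamma$-cluster of $\mathcal V$. The $b$ closed neighborhoods are disjoint, so $|\mathcal C|\ge b/s$. Lemma 1 gives $D(\mathcal C)\le\gamma|\mathcal C|$. Using the partition $\mathcal C\cup\mathcal Q$ of $\mathcal V$, we find

$$\Phi(\gamma_n)\ge\gamma_n|\mathcal Q|-D(\{B_0\}\cup\mathcal Q)+\alpha\gamma b/s.$$

Comparison with (9) yields

$$\Phi_K^+(\gamma_n)\le\Phi(\gamma_n)-I(X_K;X_{\mathcal V}).\tag{10}$$

**Third step: Bounding the leakage.** By the chain rule, Theorem 1, (8) and (10),

$$I(\mathbf X_K;\mathbf Y)=mI(X_K;X_{\mathcal V})-H(\Pi\mid\mathbf Y)+H(\Pi\mid\mathbf Y,\mathbf X_K)=o(nm).$$

The entries of $\mathbf X_K$ are independent, and the rows are exchangeable. The left side is therefore at least $\lambda m\sum_{u\in U'}I(X_u(k);\mathbf Y)$. ∎

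### B. No Privacy in Large Clusters

**Theorem 3.** Fix $\gamma,\alpha>0$, and assume (A1) and (A2). Let $\mathcal V_\gamma$ be the union of the $\gamma$-clusters of size at least $\log n$. If

- $m\ge(1+\alpha)(\log n)/\gamma$,

then the following hold.

(a) The adversary can estimate the pseudonyms of $\mathcal V_\gamma$ with $o(n)$ errors in expectation. Hence, with high probability over the profiles, almost all users of $\mathcal V_\gamma$ have no privacy.

(b) Suppose that always $\mathcal V_\gamma=\mathcal V$. Suppose also that every set of $j\le\log n$ users has at least $\psi(j)$ outgoing edges, for a fixed function $\psi\to\infty$. Then (a) holds for an adversary who knows only $G$, the profiles and the constants.

**Discussion 2:** Expanders and cubical tori of dimension at least two satisfy the edge condition in (b). By (A1), a neighbor of an identified user cannot have perfect privacy. This explains why Theorem 2 needs a condition on neighbors.

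*Proof.* We may assume $m=\lceil(1+\alpha)(\log n)/\gamma\rceil$. The attack builds a short list, tests it on the remaining rows, and relies on the profiles to exclude symmetries of $G$.

Call a collection of pairs of users *separated* if no two pairs share a user or are joined by an edge. Separated pairs read disjoint sets of causes. If each user occurs in at most $\Delta^2$ pairs of a collection, greedy selection finds a separated subcollection containing a constant fraction of it.

**First step: Building a short list.** Let $\mathbf Y'$ be the first $m_1=\lceil(1+\alpha/2)(\log n)/\gamma\rceil$ rows, and let $\Pi_\gamma$ be the restriction of $\Pi$ to $\mathcal V_\gamma$. We claim that

$$H(\Pi_\gamma\mid\mathbf Y')=O(n).\tag{11}$$

This is trivial if $|\mathcal V_\gamma|\le n/\log n$. Otherwise disclose the set $\Pi(\mathcal V_\gamma)$, at a cost of at most $n\log2$, and work with the population $\mathcal V_\gamma$ and $m_1$ rows. By Lemma 1, this population has $\Phi(\gamma)\le\gamma n/\log n$.

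For any partition, the edges between blocks contain a separated collection of size at least a constant times $\mathrm{cut}(\mathcal P)$. These pairs are independent of each other under both $P$ and $\prod_BP_B$. By (A1), the Bhattacharyya coefficient between the two laws of each pair is at most $\sqrt{1-\epsilon_0^2}$. Data processing gives, for a constant $c_3>0$,

$$\mathbb Ee^{-\imath(\mathcal P)/2}\le e^{-c_3m_1\mathrm{cut}(\mathcal P)/2}.\tag{12}$$

By (F3), with the maximum over connected partitions,

$$\mathbb E\max_{\mathcal P}\{c_3m_1\mathrm{cut}(\mathcal P)-\imath(\mathcal P)\}=O(n).\tag{13}$$

Choose $a\in(0,1)$ with $(1-a)^2(1+\alpha/2)\ge1$, and put $\epsilon=\min\{a\gamma,ac_3/2\}$. Take $1-a$ times the expression maximized in Lemma 4, with $\beta=\gamma$ and $K=\emptyset$, and add $a$ times the expression in (13). The sum is at least $|\mathcal P|\log n-\imath(\mathcal P)+\epsilon m_1\mathrm{cut}(\mathcal P)$. Lemma 3 now gives (11).

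Put $\omega=\sqrt{\log\log n}$. Let $\mathcal L$ list the values of $\Pi_\gamma$ whose posterior probability given $\mathbf Y'$ is at least $e^{-\omega n}$. Then $|\mathcal L|\le e^{\omega n}$. By (11) and Markov's inequality, $\Pi_\gamma\in\mathcal L$ with probability $1-o(1)$.

**Second step: Testing the list.** A pair of pseudonyms *passes* if its empirical law on the last $m-m_1$ rows is at total variation distance at least $\epsilon_0/2$ from the product of its marginals. By Hoeffding's inequality, an adjacent pair fails, or a nonadjacent pair passes, with probability at most $n^{-c}$ for a constant $c>0$.

A pseudonym *fits* user $u$ if its empirical law is within $m^{-1/4}$ of $\mathbf p_u$ in the maximum norm. A user's own pseudonym fails to fit with probability at most $2re^{-2\sqrt m}=o(1/\log n)$.

The adversary outputs any $\pi\in\mathcal L$ that sends at most $n/\log n$ edges to failing pairs, and at most $n/\log n$ users to pseudonyms that do not fit. With high probability $\Pi_\gamma$ qualifies.

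Put $\sigma=\Pi^{-1}\circ\pi$. Call an edge $uv$ *broken* if $\sigma(u)$ and $\sigma(v)$ are nonadjacent. Condition on $(\Pi,\mathbf Y')$, and fix a candidate and $b$ of its broken edges. A constant fraction of their images are separated, so they all pass with probability at most $n^{-c'b}$. A union bound over $\mathcal L$ and all edge sets shows that, with high probability, the output breaks $O(b_n)$ edges, where

$$b_n=\frac{n+\log|\mathcal L|}{\log n}.$$

Also with high probability, all but $2n/\log n$ users of $\mathcal V_\gamma$ satisfy

$$\|\mathbf p_u-\mathbf p_{\sigma(u)}\|_\infty\le2m^{-1/4}.\tag{14}$$

Delete from $G[\mathcal V_\gamma]$ the broken edges and all edges at users violating (14). Call the remaining components *pieces*. We started with at most $n/\log n$ components and deleted $O(b_n)$ edges, so there are $O(b_n)$ pieces. Let $\ell=\lceil9\log n/\log\log n\rceil$. The pieces smaller than $\ell$ contain $O(\ell b_n)=o(n)$ users.

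**Third step: Identifying users in large pieces.** Call $u$ *ambiguous* if there are a tree $\mathcal T\subseteq G$ on $\ell$ vertices containing $u$ and an injection $\sigma:\mathcal T\to\mathcal V$ that sends edges to edges, satisfies (14) on $\mathcal T$, and moves $u$. Every misidentified user in a piece of size at least $\ell$ is ambiguous. Ambiguity depends only on $G$ and the profiles.

Remove the fixed points of $\sigma$ from $\mathcal T$. Let $\mathcal T'$ be the component of $u$, and let $j$ be its size. If $j<\ell$, some vertex of $\mathcal T'$ is adjacent to a fixed point, and so moves by distance at most two. There are then at most $C^j$ choices for $\mathcal T'$ and the restriction of $\sigma$ to it, for a constant $C$. If $j=\ell$, there are at most $nC^\ell$ choices.

The pairs $\{v,\sigma(v)\}$, $v\in\mathcal T'$, form a graph on at least $j$ vertices with none isolated. This graph contains a forest with at least $j/2$ edges. Expose the profiles along the forest. By (A2), condition (14) holds on $\mathcal T'$ with probability at most $(2C_0m^{-1/4})^{j/2}$. Therefore

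$$\mathbb P(u\text{ is ambiguous})\le\sum_{j\ge1}(C'm^{-1/8})^j+n(C'm^{-1/8})^\ell=o(1).$$

This proves (a).

**Fourth step: Removing knowledge of the joint law.** When $\mathcal V_\gamma=\mathcal V$, the law was used only to build $\mathcal L$. Round every probability of every cause up to a multiple of $1/m$, and renormalize. The resulting law satisfies $P^\circ\ge e^{-q\Delta n/m}P$ pointwise. Counting the reading patterns compatible with $G$, the functions and the rounded probabilities, there are $e^{O(n\log m)}$ rounded models.

Let $\mathcal L$ now contain every permutation whose posterior is at least $e^{-2\omega n}$ in some rounded model. For the rounding of the true model,

$$P^\circ(\Pi\mid\mathbf Y')\ge e^{-q\Delta n}\,P(\Pi\mid\mathbf Y')\,\frac{P(\mathbf Y')}{P^\circ(\mathbf Y')}.$$

The last ratio is at least $e^{-n}$ with probability at least $1-e^{-n}$. Hence $\Pi\in\mathcal L$ with high probability, and $\log|\mathcal L|=O(n\log\log n)$.

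The second step now gives $b_n=o(n)$ and $\ell b_n=O(n)$. For fixed $j_0$, the pieces of size at most $j_0$ contain $o(n)$ users. A piece of size between $j_0+1$ and $\ell$ has at least $\inf_{j>j_0}\psi(j)$ outgoing edges, all deleted. Such pieces contain $O(n)/\inf_{j>j_0}\psi(j)$ users. Since $j_0$ is arbitrary, the pieces smaller than $\ell$ again contain $o(n)$ users. The third step is unchanged. ∎

### C. Homogeneous Networks

Call a network *homogeneous* if $X_u=(X^0_u,b_u)$ with the following properties. The law of $X^0$ is fixed and invariant under a transitive group of automorphisms of $G$. The $b_u$ are independent private bits, whose biases are drawn independently from a fixed bounded density. Then (A2) holds, and $D$ does not depend on the biases.

**Theorem 4.** Consider a connected homogeneous network satisfying (A1), and let $\gamma^*=\mathrm{SI}(\mathcal V)$. For every fixed $\alpha\in(0,1)$:

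- if $m\le(1-\alpha)(\log n)/\gamma^*$, almost all users have perfect privacy;
- if $m\ge(1+\alpha)(\log n)/\gamma^*$, then with high probability over the profiles, almost all users have no privacy.

*Proof.* The bound (12) and Jensen's inequality give $D(\mathcal P)\ge c_3\,\mathrm{cut}(\mathcal P)$. By connectivity, $c_3/\Delta\le\gamma^*\le\log r$. It therefore suffices to treat subsequences along which $\gamma^*$ converges.

For $\gamma$ slightly below the limit, $\mathcal V$ is a single cluster, and Theorem 3 applies.

For $\gamma$ slightly above the limit, the cluster partition $\mathcal P$ is nontrivial and invariant under the group. By connectivity and transitivity, every user has a neighbor in another cluster. Thus $\mathrm{cut}(\mathcal P)\ge n/\Delta$, and Lemma 1 gives $\gamma|\mathcal P|\ge c_3n/\Delta$. The clusters have equal sizes, so each has at most $\gamma\Delta/c_3$ users. Theorem 2 applies with $U=\mathcal V$. ∎

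**Example 1.** Let $G$ be $d$-regular and $d$-edge-connected, not necessarily transitive. Each edge carries an independent copy of a fixed finite-valued pair with mutual information $I_0>0$. Each user records its member of every incident pair, together with a private bit as above.

Then $D(\mathcal P)$ is $I_0$ times the number of edges between blocks. A nontrivial partition of $\mathcal V$ has at least $d|\mathcal P|/2$ such edges, so $\mathrm{SI}(\mathcal V)>dI_0/2$. On the other hand, $\mathrm{SI}(B)>\gamma$ forces $\gamma(|B|-1)<dI_0|B|/2$, which bounds $|B|$ when $\gamma>dI_0/2$. Theorems 2 and 3 give the threshold $m=2\log n/(dI_0)$.

## V. Obfuscation and More General Laws

**Obfuscation.** Suppose each reported value $Z_u(k)$ is computed by a known rule from the time-$k$ data of users within a bounded distance. The rule may use fresh coins with bounded alphabets, where each coin is read by boundedly many users and each user reads boundedly many coins. This includes independent noise of known level and local joint obfuscation.

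The reported data then follow our model with larger constants, so Theorems 1 and 2 apply with the clusters of $Z$. Theorem 2 also protects the true data. Indeed, count the causes of $X_u$ among those read by $u$, and let $u^*$ report $X_u(k)$. The proof uses only that this value is a function of the causes read by $u$. If $Z$ satisfies (A1) and (A2), Theorem 3 recovers the pseudonyms, and hence the reported values.

**More general laws.** The formula of Theorem 1 extends to limits of our model. Suppose that for every $\epsilon>0$ there are $q$ and $\Delta$ such that, for all large $n$, the law $P$ can be coupled to a law of Section II at expected Hamming distance at most $\epsilon n$.

For $\epsilon\le1/2$, the coordinatewise differences modulo $r$ have entropies summing to at most $n\delta$. Here $\delta=h_2(\epsilon)+\epsilon\log r$, and $h_2$ is the binary entropy. So every $D(\mathcal P)$ changes by at most $2n\delta$, and

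$$H(\Pi\mid\mathbf Y)=\log n!+H(\mathbf X)-H(\mathbf Y)$$

changes by at most $2mn\delta$. Letting $\epsilon\to0$ gives the formula for $P$.

For instance, this covers every law on a cubical grid of fixed dimension under which disjoint nonadjacent sets are independent. Overwrite a sparse system of separating hyperplanes by a constant, and treat each remaining box as one cause.

## VI. Conclusion

For networks generated by local common causes, the anonymity that remains after $\Theta(\log n)$ observations is given by one optimization over partitions. Table I collects the consequences for individual users.

**Table I.** Privacy of almost all users of the indicated set, for any fixed $\alpha\in(0,1)$.

| Users | Observations | Outcome | Further assumptions |
|---|---|---|---|
| In bounded $\gamma$-clusters, with all neighbors in bounded $\gamma$-clusters | $m\le(1-\alpha)\frac{\log n}{\gamma}$ | Perfect privacy | None |
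| In $\gamma$-clusters of size at least $\log n$ | $m\ge(1+\alpha)\frac{\log n}{\gamma}$ | No privacy | (A1), (A2); joint law known, or the conditions of Theorem 3(b) |
| Entire connected homogeneous network | $m=(1\mp\alpha)\frac{\log n}{\gamma^*}$ | Perfect privacy / no privacy | (A1); joint law known |

We have not treated temporal dependence or unbounded degrees. Theorems 2 and 3 do not classify users in clusters whose size is unbounded but below $\log n$. The attack uses exhaustive search, and we do not know whether an efficient attack reaches the same threshold on expanders.

## References

[1] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Privacy of dependent users against statistical matching," arXiv:1806.11108.

[2] F. M. Naini, J. Unnikrishnan, P. Thiran, and M. Vetterli, "Where you are is who you are: User identification by matching statistics," *IEEE Trans. Inf. Forensics Security*, 2016.

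[3] Z. Montazeri, A. Houmansadr, and H. Pishro-Nik, "Achieving perfect location privacy in wireless devices using anonymization," *IEEE Trans. Inf. Forensics Security*, 2017.

[4] N. Takbiri et al., "Matching anonymized and obfuscated time series to users' profiles," arXiv:1710.00197.

[5] N. Takbiri et al., "Privacy against statistical matching: Inter-user correlation," arXiv:1805.01296.

[6] N. Takbiri et al., "Asymptotic loss in privacy due to dependency in Gaussian traces," arXiv:1809.10289.

[7] N. Takbiri et al., "Asymptotic privacy loss due to time series matching of dependent users," arXiv:2007.06119.

[8] D. Cullina, P. Mittal, and N. Kiyavash, "Fundamental limits of database alignment," arXiv:1805.03829.

[9] O. E. Dai, D. Cullina, and N. Kiyavash, "Database alignment with Gaussian features," arXiv:1903.01422.

[10] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892.

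[11] "Matching Gaussian databases with unknown geometry: From database alignment to graph alignment," arXiv:2612.35029.

[12] Y. Han, P. Rigollet, and G. Stepaniants, "Covariance alignment: From maximum likelihood estimation to Gromov–Wasserstein," arXiv:2311.13595.

[13] D. Z. Lee, F. Pernice, A. Rajaraman, and I. Zadik, "The fundamental limits of recovering planted subgraphs," arXiv:2503.15723.

[14] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, 2004.

[15] C. Chan and L. Zheng, "Mutual dependence for secret key agreement," *Proc. CISS*, 2010.

[16] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu, "Info-clustering: A mathematical theory for data clustering," arXiv:1605.01233.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

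[19] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.

[20] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," *Proc. STOC*, 2000.

[21] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Ann. Probab.*, 1996.

[22] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, 2010.

[23] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
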